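\documentclass{article}

\usepackage{a4}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A direct error analysis for distributed elliptic optimal \\
control problems with variable energy regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider piecewise linear finite elements for the tracking problem
subject to the Poisson equation, with an energy regularization whose
parameter $\varrho(x)$ equals the squared local mesh size. For shape-regular,
locally quasi-uniform meshes and targets $\overline{u} \in H^1_0(\Omega)$,
Langer, L\"oscher, Steinbach and Yang bounded the $L^2(\Omega)$ distance
between the computed state and the target by
$c\,\|\varrho^{1/2}\nabla\overline{u}\|_{L^2(\Omega)}$. They also gave a
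related bound for targets between $L^2(\Omega)$ and $H^1_0(\Omega)$.
We present a short proof of both results. A single choice of test functions
in the discrete optimality system shows that the distance is at most
$\|\overline{u}-v_h\|_{L^2(\Omega)}
+\frac12\|\varrho^{1/2}\nabla v_h\|_{L^2(\Omega)}$
for every finite element function $v_h$, and it only remains to insert a
quasi-interpolant. The continuous optimal state, C\'ea's lemma, and the
perturbation analysis of the Schur complement are not needed.
\end{abstract}

\noindent
\textit{Keywords:} optimal control, variable energy regularization,
finite elements, error estimates \\
\textit{MSC:} 49J20, 49M25, 65N15, 65N30

\section{Introduction}
\label{sec:Introduction}

In optimal control problems of tracking type \cite{Troeltzsch}, as in inverse
problems \cite{EHN}, a regularization parameter $\varrho$ determines how
closely the state follows a given target $\overline{u}$. For controls measured
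in the energy space $H^{-1}(\Omega)$, this dependence was quantified by
Neum\"uller and Steinbach \cite{NS}. Langer, Steinbach and Yang \cite{LSY}
added the finite element error and identified $\varrho=h^2$ as the right
choice on globally quasi-uniform meshes. Rough targets call for local
refinement. For this situation, Langer, L\"oscher, Steinbach and Yang
\cite{LLSY} introduced a regularization function which takes the value
$h_\ell^2$ on an element $\tau_\ell$ of size $h_\ell$. For a local choice of
the parameter by a posteriori estimates, see \cite{PP}.

The main result of \cite{LLSY} concerns shape-regular, locally quasi-uniform
simplicial meshes of a bounded Lipschitz domain $\Omega\subset\mathbb{R}^n$,
$n=1,2,3$. It states that the computed piecewise linear state $u_h$ satisfies
\begin{equation}\label{main estimate}
  \| u_h-\overline{u} \|^2_{L^2(\Omega)} \leq
  c \sum_{\ell=1}^N h_\ell^2 \, \|\nabla\overline{u}\|^2_{L^2(\tau_\ell)}
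  \quad \mbox{for} \; \overline{u}\in H^1_0(\Omega),
\end{equation}
with a counterpart for $\overline{u}\in[L^2(\Omega),H^1_0(\Omega)]_s$,
$s\in[0,1]$; see \cite[Theorems 4 and 5]{LLSY}. The proof leads from
$\overline{u}$ to $u_h$ in three stages. First, the target is compared with
the continuous optimal state. Second, C\'ea's lemma and a quasi-interpolation
relate this state to a Galerkin solution which involves an exact Schur
complement and cannot be computed. Third, the effect of discretizing the Schur
complement is estimated by means of four auxiliary adjoint states and inverse
inequalities. The fractional estimate then comes from space interpolation.

As far as we know, later work has kept this pattern. The three stages reappear
for the wave equation in \cite[Sections 2.2 and 3.2]{LLSYwave}. The third one
is avoided in \cite{LLSYparallel} and \cite[Section 2]{LLSYnested} by replacing
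the Schur complement with a computable operator. For variable $\varrho$ this
results in a different method, and the first two stages remain.

We show that all three stages can be omitted for the original method. The
computed state is compared with an arbitrary finite element function, by a
calculation of a few lines which uses no property of the mesh. Of the
ingredients listed above, only the standard quasi-interpolation is left, and
we include its proof.

The calculation has clear antecedents. Comparing a regularized solution with
a competitor is a classical device for Tikhonov regularization \cite{EHN}.
On the continuous level, the target itself serves as competitor in
\cite[Theorem 1]{LLSY}. For the $L^2$ regularization of the wave equation, the
discrete system is treated in this way with the competitor zero, see
\cite[Lemma 1 and (38)]{LLSYwave}. Moreover, the discrete Schur complement is
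bounded by the weighted Dirichlet integral in \cite[Lemma 2]{LLSY}, for the
purpose of preconditioning. Our observation is that the same argument, applied
to the discrete system with a free competitor, already gives the whole error
estimate.

Section~\ref{sec:OCP} recalls the control problem and its discretization.
The comparison estimate is derived in Section~\ref{sec:Regularization}, and
the two error estimates follow in Section~\ref{sec:FEM}. We close with some
comments in Section~\ref{sec:Conclusion}.

\section{The optimal control problem and its discretization}
\label{sec:OCP}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product
and the norm in $L^2(\Omega)$. Let $\overline{u}\in L^2(\Omega)$, let
$\varrho\in L^\infty(\Omega)$ be uniformly positive, and set
$A_{1/\varrho}=-\operatorname{div}[\varrho^{-1}\nabla\,\cdot\,]:
H^1_0(\Omega)\to H^{-1}(\Omega)$. The problem studied in \cite{LLSY} is to
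minimize
\[
  \frac12\,\|u-\overline{u}\|^2+
  \frac12\,\langle A_{1/\varrho}^{-1}z,z\rangle_\Omega
  \quad\mbox{subject to}\quad -\Delta u=z \;\;\mbox{in}\;\Omega
\]
over $(u,z)\in H^1_0(\Omega)\times H^{-1}(\Omega)$, where
$\langle\cdot,\cdot\rangle_\Omega$ is the duality pairing. After elimination
of the control, the optimality system is discretized in a finite-dimensional
space $V_h\subset H^1_0(\Omega)$. The computed state and adjoint state
$u_h,p_h\in V_h$ are thus defined by
\begin{align}
  \langle\varrho^{-1}\nabla p_h,\nabla w_h\rangle+
  \langle\nabla u_h,\nabla w_h\rangle &= 0
  && \mbox{for all}\; w_h\in V_h, \label{primal}\\
  \langle u_h-\overline{u},q_h\rangle-
  \langle\nabla p_h,\nabla q_h\rangle &= 0
  && \mbox{for all}\; q_h\in V_h. \label{adjoint}
\end{align}
These are the equations (4.14) and (4.15) of \cite{LLSY}, where $u_h$ is
called $\widetilde{u}_{\varrho h}$. Eliminating $p_h$ gives the perturbed
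variational formulation (4.11) of that paper. With $w_h=p_h$ and $q_h=u_h$,
the sum of the two equations reads
$\|\varrho^{-1/2}\nabla p_h\|^2+\|u_h\|^2=\langle\overline{u},u_h\rangle$.
Hence the homogeneous system has only the trivial solution, and
\eqref{primal}--\eqref{adjoint} is uniquely solvable.

\section{A discrete regularization error estimate}
\label{sec:Regularization}

In this section, $V_h$ is any finite-dimensional subspace of $H^1_0(\Omega)$,
and $\varrho$ need not be related to a mesh.

\begin{lemma}\label{lem:comparison}
  Let $\overline{u}\in L^2(\Omega)$, and let $(u_h,p_h)$ solve
  \eqref{primal}--\eqref{adjoint}. Then
  \begin{equation}\label{comparison}
    \|u_h-\overline{u}\|\leq\|\overline{u}-v_h\|+
    \frac12\,\|\varrho^{1/2}\nabla v_h\|
    \quad\mbox{for all}\; v_h\in V_h .
  \end{equation}
\end{lemma}

\begin{proof}
  We use \eqref{adjoint} with $q_h=u_h-v_h$, then \eqref{primal} with
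  $w_h=p_h$, and complete the square:
  \begin{align*}
    \langle u_h-\overline{u},u_h-v_h\rangle
    &= \langle\nabla p_h,\nabla u_h\rangle-\langle\nabla p_h,\nabla v_h\rangle\\
    &= -\|\varrho^{-1/2}\nabla p_h\|^2-\langle\nabla p_h,\nabla v_h\rangle
    \,\leq\,\frac14\,\|\varrho^{1/2}\nabla v_h\|^2 .
  \end{align*}
  Put $e=\|u_h-\overline{u}\|$ and $d=\|\overline{u}-v_h\|$. If $e\leq d$,
  there is nothing to prove. Otherwise, the Cauchy--Schwarz inequality shows
  that the left-hand side is at least $e^2-ed\geq(e-d)^2$, and taking square
  roots gives \eqref{comparison}.
\end{proof}

\begin{remark}
  The factor $\frac12$ is sharp. Let $\overline{u}=v_h$ be a Galerkin
  eigenfunction of $-\Delta$ in $V_h$ with eigenvalue $\mu$, and let
  $\varrho=1/\mu$. Then $u_h=\overline{u}/2$ and $p_h=-\varrho u_h$, and both
  sides of \eqref{comparison} equal $\frac12\|\overline{u}\|$.
\end{remark}

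\section{Finite element error estimates}
\label{sec:FEM}

We now adopt the setting of \cite[Section 4]{LLSY}. The bounded Lipschitz
domain $\Omega$ is admissibly decomposed into closed simplices
$\tau_1,\ldots,\tau_N$ of size $h_\ell=|\tau_\ell|^{1/n}$. The mesh is
shape-regular and locally quasi-uniform, i.e.,
\begin{equation}\label{mesh}
  \operatorname{diam}\tau_\ell\leq c_F\,h_\ell, \qquad
  h_\ell\leq c_L\,h_j \quad\mbox{if}\;\tau_\ell\cap\tau_j\neq\emptyset .
\end{equation}
The space $V_h$ consists of the continuous, piecewise linear functions which
vanish on $\partial\Omega$, and
\begin{equation}\label{rho}
  \varrho(x)=h_\ell^2\quad\mbox{for}\;x\in\tau_\ell .
\end{equation}
Generic constants $c$ depend only on $n$, $c_F$ and $c_L$.

The competitor in \eqref{comparison} is supplied by the following well-known
fact. It is obtained by squaring and summing the Scott--Zhang estimates
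\cite{SZ}
\[
  \|v-\Pi_hv\|_{L^2(\tau_\ell)}+h_\ell\,\|\nabla\Pi_hv\|_{L^2(\tau_\ell)}
  \leq c\,h_\ell\,\|\nabla v\|_{L^2(\widetilde{\tau}_\ell)},
  \quad v\in H^1_0(\Omega),
\]
where $\Pi_hv\in V_h$ and $\widetilde{\tau}_\ell$ is the union of the elements
touching $\tau_\ell$. A reader who takes these estimates for granted, as is
done in \cite{LLSY}, may pass on to Theorem~\ref{thm:main}. For completeness
we give a direct proof, following the classical arguments of
\cite{Carstensen,Clement,SZ,VV}.

\begin{lemma}\label{lem:interpolation}
  Assume \eqref{mesh} and \eqref{rho}. For every $v\in H^1_0(\Omega)$ there is
  a $v_h\in V_h$ with
  \begin{equation}\label{interpolation}
    \|v-v_h\|+\|\varrho^{1/2}\nabla v_h\|\leq c\,\|\varrho^{1/2}\nabla v\| .
  \end{equation}
\end{lemma}

\begin{proof}
  For every node $x_k$, including those on $\partial\Omega$, let $\varphi_k$
  be the hat function, let $\omega_k$ be the union of the elements containing
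  $x_k$, and put $\eta_k=\|\varrho^{1/2}\nabla v\|_{L^2(\omega_k)}$. Let $m_F$
  denote the mean of $v$ over an $(n-1)$-dimensional face $F$, which is a
  point value for $n=1$. Choose faces $F_k\ni x_k$, with
  $F_k\subset\partial\Omega$ if $x_k\in\partial\Omega$, and define
  $v_h=\sum_k m_{F_k}\varphi_k$. The boundary coefficients vanish, so
  $v_h\in V_h$.

  By \eqref{mesh}, $\omega_k$ consists of a bounded number of elements of
  comparable volume. Any two of them are linked within $\omega_k$ by a chain
  of elements with common faces. Indeed, a Lipschitz domain is locally
  connected at $x_k$, and remains so when the subsimplices of dimension at
  most $n-2$ are removed. The Poincar\'e inequality on the reference simplex
  gives, by affine scaling,
  \[
    \|v-m_F\|_{L^2(\tau_\ell)}\leq c\,h_\ell\,\|\nabla v\|_{L^2(\tau_\ell)}
    \leq c\,\eta_k
    \quad\mbox{for each face $F$ of $\tau_\ell\subset\omega_k$}.
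  \]
  Thus $|\omega_k|^{1/2}|m_F-m_{F'}|\leq c\,\eta_k$ for two faces of the same
  element and, along a chain, for any two faces of elements of $\omega_k$.
  With $F'=F_k$ we obtain $\|v-m_{F_k}\|_{L^2(\omega_k)}\leq c\,\eta_k$.

  Since $\sum_k\varphi_k=1$, we can write
  \[
    v-v_h=\sum_k(v-m_{F_k})\,\varphi_k,\qquad
    \nabla v_h=\sum_k(m_{F_k}-v)\,\nabla\varphi_k .
  \]
  Each element lies in exactly $n+1$ patches, and shape regularity gives
  $|\varphi_k|+\varrho^{1/2}|\nabla\varphi_k|\leq c$. Therefore
  \[
    \|v-v_h\|^2+\|\varrho^{1/2}\nabla v_h\|^2
    \leq c\sum_k\|v-m_{F_k}\|^2_{L^2(\omega_k)}
    \leq c\sum_k\eta_k^2\leq c\,\|\varrho^{1/2}\nabla v\|^2 . \qedhere
  \]
\end{proof}

\noindent
The two lemmas combine to the main result.

\begin{theorem}\label{thm:main}
  Assume \eqref{mesh} and \eqref{rho}, let $\overline{u}\in L^2(\Omega)$, and
  let $(u_h,p_h)$ solve \eqref{primal}--\eqref{adjoint}. Then
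  \begin{equation}\label{general estimate}
    \|u_h-\overline{u}\|\leq\|\overline{u}-v\|+c\,\|\varrho^{1/2}\nabla v\|
    \quad\mbox{for all}\;v\in H^1_0(\Omega).
  \end{equation}
  In particular, for $\overline{u}\in H^1_0(\Omega)$,
  \begin{equation}\label{final estimate}
    \|u_h-\overline{u}\|^2\leq
    c\int_\Omega\varrho(x)\,|\nabla\overline{u}(x)|^2\,dx
    =c\sum_{\ell=1}^Nh_\ell^2\,\|\nabla\overline{u}\|^2_{L^2(\tau_\ell)} .
  \end{equation}
\end{theorem}

\begin{proof}
  Insert the function $v_h$ of Lemma~\ref{lem:interpolation} into
  \eqref{comparison}, and use
  $\|\overline{u}-v_h\|\leq\|\overline{u}-v\|+\|v-v_h\|$. This proves
  \eqref{general estimate}, and $v=\overline{u}$ gives \eqref{final estimate}.
\end{proof}

\noindent
The estimate \eqref{final estimate} is \cite[Theorem 4]{LLSY}. Less regular
targets only require another choice of $v$, namely the usual spectral cut-off.
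For a uniformly positive weight $\sigma\in L^\infty(\Omega)$, let
$\{\phi_i\}\subset H^1_0(\Omega)$ be an orthonormal basis of $L^2(\Omega)$
with $-\operatorname{div}[\sigma\nabla\phi_i]=\lambda_i\phi_i$ and
$0<\lambda_i\to\infty$. We set
\[
  \|\overline{u}\|^2_{s,\sigma}=\sum_{i=1}^\infty\lambda_i^s\,\overline{u}_i^2,
  \qquad \overline{u}_i=\langle\overline{u},\phi_i\rangle,\quad s\in[0,1],
\]
which defines a norm in $[L^2(\Omega),H^1_0(\Omega)]_s$.

\begin{theorem}\label{thm:fractional}
  Under the assumptions of Theorem~\ref{thm:main}, let
  $\overline{u}\in[L^2(\Omega),H^1_0(\Omega)]_s$ with $s\in[0,1]$, and put
  $\kappa=\|\varrho/\sigma\|_{L^\infty(\Omega)}$. Then
  \begin{equation}\label{fractional estimate}
    \|u_h-\overline{u}\|\leq c\,\kappa^{s/2}\,\|\overline{u}\|_{s,\sigma} .
  \end{equation}
\end{theorem}

\begin{proof}
  Apply \eqref{general estimate} to the finite sum
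  $v=\sum_{\kappa\lambda_i\leq1}\overline{u}_i\phi_i$. Since
  $\varrho\leq\kappa\sigma$, and $\min\{1,t\}\leq t^s$ for $t>0$, we have
  \[
    \|\overline{u}-v\|^2+\|\varrho^{1/2}\nabla v\|^2
    \leq\sum_{\kappa\lambda_i>1}\overline{u}_i^2
    +\sum_{\kappa\lambda_i\leq1}\kappa\lambda_i\,\overline{u}_i^2
    \leq\kappa^s\,\|\overline{u}\|^2_{s,\sigma} . \qedhere
  \]
\end{proof}

\begin{remark}
  The norm $\|\cdot\|_{H^s_\varrho(\Omega)}$ in \cite[Theorem 5]{LLSY} is
  defined there by the eigenvalue problem with $\sigma=1/\varrho$. In this case
  $\kappa=\max_\ell h_\ell^4\leq|\Omega|^{4/n}$, so that
  \eqref{fractional estimate} contains that theorem as stated. The weight
  which matches the right-hand side of \eqref{final estimate} is
  $\sigma=\varrho$. It gives $\kappa=1$ and hence
  $\|u_h-\overline{u}\|\leq c\,\|\overline{u}\|_{s,\varrho}$. Thus both
  readings of the norm are covered.
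\end{remark}

\section{Conclusion and outlook}
\label{sec:Conclusion}

On shape-regular, locally quasi-uniform meshes, the error estimates of
\cite{LLSY} for $s\in[0,1]$ follow from the comparison estimate
\eqref{comparison} and a quasi-interpolation. The proof also explains the
choice $\varrho=h_\ell^2$: with this weight, the regularization term in
\eqref{comparison} obeys the same bound as the approximation error. No
estimate for the discretization error of the Schur complement is required,
because only an upper bound for the discrete regularization term enters.
We have not addressed higher-order estimates for smoother targets, or the
convergence rates of the adaptive loop observed in \cite{LLSY}. Since
Lemma~\ref{lem:comparison} relies only on the structure of the coupled system,
it would be natural to try the same approach for space-time discretizations
of parabolic and hyperbolic control problems.

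\end{document}
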